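# A hybrid LQP–Newton method below the $\sqrt n$ iteration bound for monotone linear complementarity problems with sufficiently noisy right-hand sides

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior methods solve a monotone linear complementarity problem of order $n$ in about $\sqrt n$ Newton iterations. We show that enough randomness in the right-hand side alone lowers this exponent, for every monotone matrix $M$. The method first runs the hybrid Logarithmic–Quadratic Proximal iteration of Xu, He and Yuan to predict the support of the solution. It then applies Newton's method to a logarithmic equation weighted by leverage scores. Let the right-hand side carry independent Gaussian errors of variance $\sigma^2$, and let $D\geqslant1$ be given. With probability at least $1-\delta$, any solution with $\|M\|\|x^*\|\leqslant\sigma D$ is found exactly in $(nD/\delta)^{2/7}$ iterations, up to logarithmic factors. For noise of constant relative size, that is, $D=O(\sqrt n)$, and fixed $\delta$, this is $n^{3/7}$. Linear and convex quadratic programs are included. The iterations use exact real arithmetic and dense matrices of order $O(n)$.

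*Keywords:* Logarithmic–Quadratic Proximal method; Linear complementarity problem; Interior point method; Smoothed analysis

## 1. Introduction

The linear complementarity problem LCP$(M,q)$ asks for $x\in R^n$ with

$$x\geqslant0,\qquad s:=Mx+q\geqslant0,\qquad x^\top s=0. \tag{1}$$

In this paper $n\geqslant2$, and $M\neq0$ is monotone: $x^\top Mx\geqslant0$ for all $x$. Symmetry is not assumed, so (1) contains linear and convex quadratic programming [6].

The Logarithmic–Quadratic Proximal (LQP) method of Auslender et al. [3] replaces the complementarity problem for a monotone mapping $F$ by the equations

$$\beta_kF(x)+x-(1-\mu)x^k-\mu X_k^2x^{-1}=0,\qquad X_k=\operatorname{diag}(x^k). \tag{2}$$

Xu, He and Yuan [17] showed that (2) may be solved very roughly, even by an explicit formula, if an extragradient correction follows. On randomly generated problems their iteration counts hardly grew with $n$. Their method joins an interior equation, which suits Newton's method, to a cheap contraction whose estimates do not involve $n$. We ask whether these two devices together can provably beat the usual dependence on $n$.

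For high accuracy the standard bound is $\sqrt n$ Newton iterations times a logarithm [8]. The recent analysis in [10] gives the same order in the monotone case. Better bounds are known under structural assumptions, for example for linear programs of low rank [9], unit capacity flows [11] and symmetric M-matrices [16]. For random data, Mizuno, Todd and Ye [12] anticipated smaller counts by a heuristic argument, but the rigorous average-case and smoothed bounds in [2,7] are not below $\sqrt n$. For first-order methods on perturbed matrix games, polynomial smoothed bounds are proved in [1].

In the spirit of Smale [13], we fix the matrix and let only $q$ be random:

$$q\sim\mathcal N(\bar q,\sigma^2I),\qquad M\text{ and }\bar q\text{ arbitrary}. \tag{3}$$

Given $D\geqslant1$, our method has the following property with probability at least $1-\delta$. If (1) has a solution with $\|M\|\|x^*\|\leqslant\sigma D$, the method finds it exactly in

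$$O\big(L^6(nD/\delta)^{2/7}\big)\text{ iterations},\qquad L:=\log\big(2+nD/\delta+\|q\|/\sigma\big). \tag{4}$$

The noise vector has norm about $\sigma\sqrt n$, so a perturbation of constant relative size corresponds to $D=O(\sqrt n)$ and to the exponent $3/7$. For fixed $\delta$ and polynomially bounded $\|q\|/\sigma$, the bound is $o(\sqrt n)$ whenever $D\leqslant n^{3/4-c}$ with $c>0$ fixed. We know of no earlier bound below $\sqrt n$ for arbitrary monotone matrices in this model. No improvement is claimed for smaller noise or for the worst case.

The main new point is that a random $q$ makes the principal minors of $M$ behave regularly near the optimal support. Once the support is approximately known, a barrier of total weight much smaller than $n$ therefore suffices, even if $M$ has full rank.

Several tools are borrowed. Leverage-score barriers originate with Vaidya [15]. The Lewis-type weights and the mixed norm are adapted from Lee and Sidford [9], and a primal–dual version for linear programs appears in [4]. The function $\psi$ of Section 3 is the smoothing function of [5], which also gives the explicit predictor of [17]. Estimate (12) below is akin to those used for termination in [14].

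Section 2 states the method. Section 3 contains the lemmas on the prediction, the random data and the Newton step. The bound (4) is proved in Section 4 and applied in Section 5. Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones. Products, powers and scalar functions of vectors are taken componentwise. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Algorithm and remarks

Replacing $(M,q,x)$ by $(M/\|M\|,\ q/\sigma,\ \|M\|x/\sigma)$, we may assume $\|M\|=\sigma=1$. Set

$$N=(nD/\delta)^{4/7},\quad \theta=\frac{\delta N}{n},\quad t=N^{-1/2},\quad \eta=\frac{tD}{\sqrt n},\quad \varepsilon=\frac{\min\{\theta,\eta\}}{8\sqrt n},\quad \beta=1-\frac1{\log 4n}.$$

Then $t\leqslant1$, $\beta\geqslant1/2$ and

$$tD^2=\theta^2N. \tag{5}$$

Let $\gamma_0=15/\theta$ and $\gamma_1=2^J\gamma_0$, where $J$ is the least positive integer with

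$$\gamma_1\geqslant\max\{3/\varepsilon,\ 10^5(n+N)n^{3/2}/\delta\}.$$

Thus $J=O(L)$.

Given an index set $B$, we rename a pair $(x,s)$ as $(y,w)$, where

$$(y_j,w_j)=(x_j,s_j)\ \ (j\in B),\qquad (y_j,w_j)=(s_j,x_j)\ \ (j\notin B).$$

The *right-hand side* of the pair is $s-Mx$. Let $S$ be the subspace of pairs $(y,w)$ with right-hand side $0$, and $\hat S$ the subspace of pairs whose right-hand side is a multiple of $q$. By monotonicity, $y^\top w\geqslant0$ on $S$. Hence any two pairs with the same right-hand side satisfy

$$x^\top s'+x'^\top s=y^\top w'+y'^\top w\leqslant x^\top s+x'^\top s'. \tag{6}$$

For $y,\omega\in R^n_{++}$ put

$$\ell=(\beta\log\omega-2\log y,\ 2\log y)\in R^{2n}. \tag{7}$$

Let $\Pi$ be the orthogonal projector onto $\operatorname{diag}(e^{\ell/2})\hat S$, and define

$$a_j(y,\omega)=\Pi_{jj},\qquad b_j(y,\omega)=1-\Pi_{n+j,n+j},\qquad j=1,\dots,n.$$

These numbers lie in $[0,1]$. For a fixed $\alpha\in R^n_{++}$ and $Z=(y,w,\omega)>0$, let

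$$H(Z)=(yw-a-b-\alpha,\ \ \omega-a-\alpha). \tag{8}$$

A zero of $H$ is called a *center*. The right-hand side of a triple is that of its first two components. We write $h=yw$ and $\nu=y^\top w$.

Put $\|u\|_h^2=\sum_jh_ju_j^2$ and $|u|_h=\max\{\|u\|_\infty,\|u\|_h\}$. Increments of $Z$ and values of $H$ are measured by

$$\|(yu,wv,\omega\zeta)\|_Z=\max\{|u|_h,|v|_h,|\zeta|_\omega\},\qquad \|(h\xi,\omega\xi')\|_Z^*=\max\{|\xi|_h,|\xi'|_\omega\}.$$

Finally, $\rho=c/\log^2(4n)$, where $c>0$ is a sufficiently small absolute constant.

**Algorithm: A hybrid LQP–Newton method for LCP**

**Step 1. Prediction part.** Let $F(x)=(M+tI)x+q+\eta\mathbf 1$ and $x^0=\mathbf 1$. Perform $k_0=\lceil32t^{-1}\log(2(\sqrt n+2D)/\varepsilon)\rceil$ iterations of

$$F(x^k)+7\tilde x^k-6x^k-X_k^2(\tilde x^k)^{-1}=0,\quad \tilde x^k>0,\qquad x^{k+1}=\tfrac12x^k+\tfrac12P_{R^n_+}\big[x^k-\tfrac18F(\tilde x^k)\big], \tag{9}$$

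where $P_{R^n_+}$ is the projection onto $R^n_+$. Set $z^0=x^{k_0}-F(x^{k_0})$ and $B=\{j\mid z_j^0>0\}$.

**Step 2. Initial weights.** Set $y=\gamma_1(|z^0|+\varepsilon\mathbf 1)$ and $\omega=\mathbf 1/n$. While some index has $a_j(y,\omega)>\omega_j/2$, double $\omega_j$ for all such indices simultaneously. Then fix $\alpha=\omega-a$ and set $w=(\omega+b)/y$. This gives a center $Z^1=(y^1,w^1,\omega^1)$. Define $r$ by writing its right-hand side as $\gamma_1(q+r)$.

**Step 3. Correction part.** Let $(\gamma,\tau)$ run along the polygon with vertices

$$(2^i\gamma_0,2^i\gamma_0),\ i=J,\dots,0\quad\text{(first part)},\qquad (2^i\gamma_0,2^{-i}\gamma_0),\ i=0,\dots,J\quad\text{(second part)}.$$

Parametrize each edge affinely by $\lambda\in[0,1]$ and put $p(\lambda)=\gamma q+\tau r$. Start from $Z=Z^1$. On each edge set $\lambda=0$ and repeat the following until $\lambda=1$:

(a) Find the vector $T(Z)$ with right-hand side $\dot p$ and $H'(Z)T(Z)=0$.

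(b) Replace $\lambda$ by $\min\{1,\ \lambda+\rho/\|T(Z)\|_Z\}$.

(c) Replace $Z$ by the point $Z^+$ with right-hand side $p(\lambda)$ and $H(Z)+H'(Z)(Z^+-Z)=0$.

**Step 4. Termination.** Let $B'=\{j\mid x_j>s_j\}$ at the last point. Return the vector that equals $-M_{B'B'}^{-1}q_{B'}$ on $B'$ and vanishes elsewhere.

**Remark 2.1.** Iteration (9) is the explicit method of [17] with $\mu=\beta_k=1/7$, correction step length $1$ and averaging weight $1/2$. It costs two matrix–vector products. One pass through (a)–(c), called a Newton iteration, costs a constant number of products and inversions of matrices of order $O(n)$. Our result concerns the number of these sequential rounds, not the total number of arithmetic operations.

**Proposition 2.1.** *Step 2 ends after $O(\log n)$ rounds. Every center satisfies*

$$\frac1{2n}\leqslant\omega_j\leqslant5,\qquad a_j\leqslant\omega_j\leqslant h_j\leqslant6,\qquad a_j+b_j\leqslant h_j,\qquad e^{-1}\leqslant\omega_j^{1-\beta}\leqslant e. \tag{10}$$

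**Proof.** Let the columns of $\hat R$ be a basis of $\hat S$, and let $\hat R_j$ be its $j$th row. Then

$$a_j/\omega_j=\omega_j^{\beta-1}y_j^{-2}\,\hat R_j\big(\hat R^\top\operatorname{diag}(e^\ell)\hat R\big)^{-1}\hat R_j^\top$$

is nonincreasing in every component of $\omega$. So an index that passes the test once passes it in all later rounds. It passes as soon as $\omega_j\geqslant2$. This bounds the number of rounds and gives $1/(2n)\leqslant\alpha_j\leqslant4$. Now (10) follows from $\omega=a+\alpha$ and $h=\omega+b$. □

## 3. Some lemmas

Let $(\bar x,\bar s)$ be the unique solution of the strongly monotone problem LCP$(M+tI,\ q+\eta\mathbf 1)$, and put $\bar z=\bar x-\bar s$. For a solution $(x^*,s^*)$ of (1), put $z^*=x^*-s^*$.

**Lemma 3.1.** *If (1) has a solution with $\|x^*\|\leqslant D$, then $\|\bar x\|\leqslant2D$ and*

$$\bar x^\top s^*+x^{*\top}\bar s\leqslant3tD^2,\qquad \|z^0-\bar z\|\leqslant\varepsilon,\qquad r\geqslant\tfrac\eta2\mathbf 1,\qquad \|r\|\leqslant4tD. \tag{11}$$

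**Proof.** Put $\bar r=t\bar x+\eta\mathbf 1$. The pairs $(\bar x,\bar s)$ and $(x^*,s^*+\bar r)$ both have right-hand side $q+\bar r$. By (6),

$$\bar x^\top s^*+x^{*\top}\bar s+t\|\bar x\|^2\leqslant x^{*\top}\bar r\leqslant tD\|\bar x\|+tD^2 .$$

This gives $\|\bar x\|\leqslant2D$, the first inequality in (11), and $\|\bar r\|\leqslant3tD$.

Consider one iteration (9) and drop the index $k$. Put $\Delta=x-\tilde x$ and let $x'$ be the projected point. The first equation in (9) reads $F(x)=8\Delta+\Delta^2/\tilde x$. Since $x'\geqslant0$ and $F$ is $2$-Lipschitz,

$$F(\tilde x)^\top(\tilde x-x')\leqslant8\Delta^\top(\tilde x-x')+\|\Delta\|^2+2\|\Delta\|\|\tilde x-x'\|.$$

Strong monotonicity gives $F(\tilde x)^\top(\tilde x-\bar x)\geqslant t\|\tilde x-\bar x\|^2$. The projection inequality now yields

$$\begin{aligned}\|x'-\bar x\|^2&\leqslant\|x-\bar x\|^2-\|x-x'\|^2-\tfrac14F(\tilde x)^\top(x'-\bar x)\\&\leqslant\|x-\bar x\|^2-\tfrac14\|\Delta\|^2-\tfrac t4\|\tilde x-\bar x\|^2\leqslant(1-\tfrac t8)\|x-\bar x\|^2.\end{aligned}$$

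Each iteration therefore multiplies the squared distance to $\bar x$ by at most $1-t/16$. Hence $\|x^{k_0}-\bar x\|\leqslant\varepsilon/2$ and $\|z^0-\bar z\|\leqslant\varepsilon$.

At $Z^1$ we have $w_j^1/\gamma_1\leqslant6/(\gamma_1^2\varepsilon)\leqslant\varepsilon$. The corresponding vectors $x/\gamma_1$ and $s/\gamma_1$ are thus within $2\sqrt n\,\varepsilon$ of $\bar x$ and $\bar s$. So $\|r-\bar r\|\leqslant4\sqrt n\,\varepsilon\leqslant\eta/2$, which gives the last two assertions. □

The next lemma is the only place where randomness is used. Let $\psi(u)=(u+\sqrt{u^2+4})/2$. Then

$$\psi(u)\psi(-u)=1,\quad \psi'=\frac{\psi^2}{1+\psi^2},\quad \psi(u)=u_++\psi(-|u|),\quad \psi(-|u|)\leqslant\min\{1,1/|u|\}.$$

For $z\in R^n$ and a monotone matrix $A$, put $\hat x=\psi(z/\theta)$, $\hat X=\operatorname{diag}(\hat x)$ and

$$\mathcal D_A(z)=\det(A+\hat X^{-2})\prod_{z_j\leqslant0}\hat x_j^2 .$$

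Principal minors of a monotone matrix are nonnegative, and the empty minor is $1$. Expanding the determinant shows that $\mathcal D_A(z)$ is a weighted sum of all principal minors, in which the minor on $\{j\mid z_j>0\}$ has weight one.

**Lemma 3.2.** *Let $A$ be monotone with $\|A\|\leqslant2$, and let $q\sim\mathcal N(\bar q,I)$. With probability at least $1-\delta/2$, either LCP$(A,q)$ is unsolvable or the following holds. Its solution $(x,s)$ is unique. With $z=x-s$ and $Q=\{j\mid z_j>0\}$ we have $\det A_{QQ}>0$,*

$$\min_j|z_j|\geqslant\frac\delta{16n}, \tag{12}$$

$$\sum_j\min\{1,\theta^2/z_j^2\}\leqslant32N, \tag{13}$$

*and, if $\theta\leqslant1$,*

$$\mathcal D_A(z)\leqslant\delta^{-1}e^{CN}\det A_{QQ}. \tag{14}$$

**Proof.** If a solution has support $Q$, then $q_Q$ lies in the range of $A_{QQ}$. For singular $A_{QQ}$ this has probability zero. So almost surely there are finitely many solutions, each with $\det A_{QQ}>0$. The solution set of a monotone LCP is convex [6], so there is at most one. Below, all events and expectations are restricted to those $q$ that have such a unique solution.

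Fix $j$ and $u>0$. Suppose the solution for $q$ has $0<x_j\leqslant u$. For $\lambda>u$, the vector $x+\lambda e_j$ solves the problem for $q-\lambda Ae_j$, and its $j$th component exceeds $u$. Thus the event $\{0<x_j\leqslant u\}$ meets each line of direction $Ae_j$ in a set of diameter at most $2u$. If $Ae_j=0$, the event is empty by uniqueness. Similarly, $\{x_j=0,\ s_j\leqslant u\}$ meets each line of direction $e_j$ in a set of diameter at most $u$. Consequently

$$\Pr(|z_j|\leqslant u)\leqslant3u/\sqrt{2\pi}\leqslant2u,\qquad \mathbb E\min\{1,\theta^2/z_j^2\}\leqslant4\theta .$$

Since $N=n\theta/\delta$, each of (12) and (13) fails with probability at most $\delta/8$.

For (14), consider the maps

$$\Psi(z)=z_--Az_+,\qquad \Psi_\theta(z)=\theta\psi(-z/\theta)-\theta A\psi(z/\theta),$$

where $z_\pm=\max\{\pm z,0\}$. The solution is characterized by $\Psi(z)=q$. On the orthant with positive set $Q$, the map $\Psi$ is linear with absolute determinant $\det A_{QQ}$.

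The map $\Psi_\theta$ is injective. Indeed, for two points with the same image, the increments of $\psi(z/\theta)$ and $\psi(-z/\theta)$ have nonnegative inner product by monotonicity of $A$. As $\psi$ is strictly increasing, the two points coincide. Moreover,

$$|\det\Psi_\theta'(z)|=\frac{\det(A+\hat X^{-2})}{\prod_j(1+\hat x_j^{-2})}=\frac{\mathcal D_A(z)}{\prod_j\big(1+\psi(-|z_j|/\theta)^2\big)}. \tag{15}$$

Let $\varphi$ be the density of $q$. Substituting $q=\Psi(z)$ and using the injectivity of $\Psi_\theta$, we get

$$\mathbb E\,\frac{\varphi(\Psi_\theta(z))\,|\det\Psi_\theta'(z)|}{\varphi(q)\det A_{QQ}}\leqslant\int_{R^n}\varphi(\Psi_\theta(z))\,|\det\Psi_\theta'(z)|\,dz\leqslant1 .$$

By Markov's inequality, outside two further events of probability $\delta/8$ each, this ratio is at most $8/\delta$ and $\|q-\bar q\|^2\leqslant8n/\delta=8N/\theta$.

The shift $\Psi_\theta(z)-q=\theta(I-A)\psi(-|z|/\theta)$ has norm at most $3\theta\sqrt{32N}$ by (13). For $\theta\leqslant1$ it follows that

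$$\log\varphi(q)-\log\varphi(\Psi_\theta(z))\leqslant48\sqrt\theta\,N+144\theta^2N\leqslant CN .$$

By (13), the last denominator in (15) is at most $e^{32N}$. This proves (14). □

The remaining lemmas of this section are deterministic and concern equation (8).

**Lemma 3.3.** *There is an absolute $c_0>0$ with the following property. If $Z$ is a center and $\|Z'-Z\|_Z\leqslant c_0$, then the norms $\|\cdot\|_{Z'}$ and $\|\cdot\|_Z$ agree within a factor $2$, and*

$$\|H''(Z')[U,V]\|_Z^*\leqslant C\|U\|_Z\|V\|_Z .$$

**Proof.** The first assertion holds because the components of $Z'$ and $Z$ agree within factors $1\pm c_0$.

Regard the diagonal $\pi$ of $\Pi$ as a function of $\ell$, and put $d=(a,b)$. Since $\Pi^2=\Pi$, we have $\sum_{l\neq k}\Pi_{kl}^2=\pi_k(1-\pi_k)\leqslant d_k$. Therefore $W_k(f):=\sum_l\Pi_{kl}^2(f_k-f_l)^2$ satisfies

$$W_k(f)\leqslant4d_k\|f\|_\infty^2,\qquad\sum_kW_k(f)\leqslant4\|f\|_d^2. \tag{16}$$

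The derivative of the projector in the direction $g$, with $G=\operatorname{diag}(g)$, is

$$\Pi'[g]=\tfrac12\big((I-\Pi)G\Pi+\Pi G(I-\Pi)\big).$$

Its diagonal gives

$$\pi'[f]=\Lambda f,\qquad(\Lambda f)_k=\sum_l\Pi_{kl}^2(f_k-f_l),\qquad 0\preceq\Lambda\preceq\operatorname{diag}(\pi). \tag{17}$$

Here $\Lambda\succeq0$ because it is a graph Laplacian, and $\operatorname{diag}(\pi)-\Lambda=(\Pi_{kl}^2)\succeq0$ by the Schur product theorem.

The matrix $\Pi'[g]$ is unchanged when $G$ is replaced by $G-g_kI$. Hence $\Pi'[g]e_k=\frac12(I-2\Pi)(G-g_kI)\Pi e_k$, a vector of norm $\frac12W_k(g)^{1/2}$. Differentiating (17) and applying the Cauchy–Schwarz inequality, we obtain

$$|\pi_k'[f]|\leqslant\sqrt{d_kW_k(f)},\qquad|\pi_k''[f,g]|\leqslant\sqrt{W_k(f)W_k(g)}\leqslant2\|g\|_\infty\sqrt{d_kW_k(f)}. \tag{18}$$

In particular $|\pi_k'[f]|\leqslant2d_k\|f\|_\infty$, so $d$ changes by a bounded factor between $Z$ and $Z'$. Thus $a\leqslant C\omega\leqslant Ch$ and $b\leqslant Ch$ at $Z'$, where $\omega$ and $h$ belong to $Z$.

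By (7), both $\ell'[U]$ and $\ell''[U,V]$ are bounded in the norm $|\cdot|_d$, by $C\|U\|_Z$ and $C\|U\|_Z\|V\|_Z$ respectively. The chain rule, (16) and (18) now give the claim for the terms $a$ and $b$ of $H$. For the term $yw$ it follows from $|uv|_h\leqslant\|u\|_\infty|v|_h$. □

**Lemma 3.4.** *Let $Z$ be a center and $U=(yu,wv,\omega\zeta)$. Suppose that $(yu,wv)-\chi\,(y,w)\in\hat S$ for some real $\chi$. Put $E=-\sum_jh_ju_jv_j$ and $R=\|H'(Z)U\|_Z^*$. Then*

$$\|U\|_Z\leqslant\kappa\big(\sqrt{E_+}+R+|\chi|\sqrt\nu\big),\qquad\kappa=C\log^2(4n). \tag{19}$$

*If $R=0$, then $E\geqslant0$.*

**Proof.** Write $H'(Z)U=(h\xi,\omega\xi')$. The increment of $\ell$ is $f=f^1+f^2$, with $f^1=(\beta\zeta,0)$ and $f^2=(-2u,2u)$. The increments $\dot a,\dot b$ of $a,b$ satisfy $(\dot a,-\dot b)=\Lambda f$ and

$$h(u+v)=\dot a+\dot b+h\xi,\qquad\omega\zeta=\dot a+\omega\xi'. \tag{20}$$

By (17),

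$$-2u^\top(\dot a+\dot b)-\beta\zeta^\top\dot a=(f^2-f^1)^\top\Lambda(f^2+f^1)\geqslant-f^{1\top}\Lambda f^1\geqslant-\beta^2\|\zeta\|_\omega^2 .$$

Take the inner products of the two equations (20) with $u$ and $\zeta$, respectively. We find

$$E\geqslant\|u\|_h^2+\tfrac12\beta(1-\beta)\|\zeta\|_\omega^2-R\big(\|u\|_h+\|\zeta\|_\omega\big).$$

This proves the last assertion. With $Y:=(\sqrt{E_+}+R)/(1-\beta)+|\chi|\sqrt\nu$, it also gives $\|u\|_h+\|\zeta\|_\omega\leqslant CY$. Then (16), (18) and (20) give $\|v\|_h\leqslant CY$.

It remains to bound the maximum norms. The vector $V=(\omega^{\beta/2}(u-\chi),\ h(v-\chi))$ lies in the range of $\Pi$, and $\|V\|\leqslant CY$ by (10). Therefore

$$\omega_j^\beta(u_j-\chi)^2\leqslant\Pi_{jj}\|V\|^2\leqslant\omega_j\|V\|^2 .$$

Since $\omega_j^{1-\beta}\leqslant e$ and $\nu\geqslant1/2$, we obtain $\|u\|_\infty\leqslant CY$. Next,

$$\dot a_j=\beta a_j\zeta_j-\beta\sum_{k\leqslant n}\Pi_{jk}^2\zeta_k+(\Lambda f^2)_j .$$

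The last term is at most $4a_j\|u\|_\infty$ in modulus. As $\sum_k\Pi_{jk}^2=a_j$ and $\Pi_{jk}^2\leqslant a_ja_k$ for $k\leqslant n$, the sum is at most $a_j\|\zeta\|_\omega$ in modulus. The second equation (20) and $a_j\leqslant\omega_j$ yield

$$(1-\beta)|\zeta_j|\leqslant\|\zeta\|_\omega+4\|u\|_\infty+R\leqslant CY .$$

Finally, $\|v\|_\infty\leqslant\|u\|_\infty+4\|f\|_\infty+R\leqslant CY/(1-\beta)$. □

For $U\in S\times R^n$ we have $E\leqslant0$ and may take $\chi=0$. Thus at every center

$$\|U\|_Z\leqslant\kappa\|H'(Z)U\|_Z^*,\qquad U\in S\times R^n. \tag{21}$$

Since $\dim(S\times R^n)=2n$, the implicit function theorem shows that a center locally depends smoothly on its right-hand side.

**Lemma 3.5.** *Let $Z(\lambda)$, $0\leqslant\lambda\leqslant1$, be a smooth curve of centers with right-hand sides $p(\lambda)$, and let $\mathcal L=\int_0^1\|\dot Z\|_{Z(\lambda)}\,d\lambda$. Suppose Step 3 enters the edge with $\|Z-Z(0)\|_{Z(0)}\leqslant\rho$. Then it keeps $\|Z-Z(\lambda)\|_{Z(\lambda)}\leqslant\rho$ and finishes the edge in at most $1+12\mathcal L/\rho$ Newton iterations.*

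**Proof.** Consider an iteration starting at $\lambda$, and use the norms at $\bar Z=Z(\lambda)$. On the ball of radius $10\rho$ about $\bar Z$, Lemma 3.3 shows that $H'$ differs from $H'(\bar Z)$ by at most $C\rho$. For small $c$, inequality (21) therefore holds throughout this ball with $2\kappa$ in place of $\kappa$. In particular, the systems in (a) and (c) are uniquely solvable.

For $Z'$ in the ball, $T(Z')-T(\bar Z)\in S\times R^n$. Hence

$$\|T(Z')-T(\bar Z)\|_{\bar Z}\leqslant2\kappa C\rho\|T(\bar Z)\|_{\bar Z}\leqslant\tfrac12\|T(\bar Z)\|_{\bar Z}.$$

Let $\lambda^+$ be the new parameter. Then $(\lambda^+-\lambda)\|T(\bar Z)\|_{\bar Z}\leqslant4\rho$. Since $\dot Z=T(Z(\cdot))$, the curve stays within $6\rho$ of $\bar Z$ up to $\lambda^+$. If $\lambda^+<1$, then $(\lambda^+-\lambda)\|T(\bar Z)\|_{\bar Z}\geqslant\rho/3$, so this piece of the curve has length at least $\rho/12$.

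Finally, $Z^+-Z(\lambda^+)\in S\times R^n$. Its image under $H'(Z)$ is the Taylor remainder

$$H(Z(\lambda^+))-H(Z)-H'(Z)\big(Z(\lambda^+)-Z\big),$$

which has norm at most $C\rho^2$. Thus $\|Z^+-Z(\lambda^+)\|_{\bar Z}\leqslant2\kappa C\rho^2\leqslant\rho/2$. Changing to the norm at $Z(\lambda^+)$ costs at most a factor $2$. □

## 4. Main results

We apply Lemma 3.2 to LCP$(M,q)$ and to LCP$(M+tI,\ q+\eta\mathbf 1)$. With probability at least $1-\delta$ both conclusions hold. Until Theorem 4.1 we work on this event and assume that (1) has a solution with $\|x^*\|\leqslant D$. Let $B^*$ and $\bar B$ be the supports of $x^*$ and $\bar x$. Define the exceptional set

$$K=\big\{j\mid\bar z_jz_j^*\leqslant0\ \text{ or }\ \min\{|\bar z_j|,|z_j^*|\}\leqslant\theta\big\}.$$

An index with $\bar z_jz_j^*<0$ contributes $|\bar z_j||z_j^*|$ to $\bar x^\top s^*+x^{*\top}\bar s$. Hence (5), (11) and (13) give

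$$|K|\leqslant67N. \tag{22}$$

Since $\varepsilon<\theta$, the sets $B$, $\bar B$ and $B^*$ agree outside $K$. Also, for $z\in\{z^*,\bar z\}$ we have $|\log\psi(z_j/\theta)|\leqslant CL$ for all $j$.

**Lemma 4.1.** *If $\theta\leqslant1$, then $\mathcal D_M(z)\leqslant e^{CLN}\det M_{B^*B^*}$ for both $z=z^*$ and $z=\bar z$.*

**Proof.** For $z^*$ this is (14). A determinant $\det(M+\operatorname{diag}(g))$ is multi-affine in $g$ with nonnegative coefficients, and the same holds for its principal minors. Thus (14) gives

$$\mathcal D_M(\bar z)\leqslant\mathcal D_{M+tI}(\bar z)\leqslant e^{CLN}\det(M+tI)_{\bar B\bar B}.$$

With $\hat x=\psi(z^*/\theta)$, the same property gives

$$\det(M+tI)_{\bar B\bar B}\leqslant\det(M+\hat X^{-2})_{\bar B\bar B}\prod_{j\in\bar B}\max\{1,t\hat x_j^2\},$$

$$\det(M+\hat X^{-2})_{\bar B\bar B}\leqslant\det(M+\hat X^{-2})\prod_{j\notin\bar B}\hat x_j^2\leqslant e^{CL|K|}\,\mathcal D_M(z^*).$$

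For $j\in\bar B\setminus K$ we have $\hat x_j\leqslant2x_j^*/\theta$. So the logarithm of the product of maxima is at most $CL|K|+4tD^2/\theta^2$, which is at most $CLN$ by (5) and (22). □

The following lemma turns these determinant bounds into a bound on the weights. It holds at all points of polynomial size, so the dependence of the iterates on $q$ causes no difficulty.

**Lemma 4.2.** *Let $\theta\leqslant1$ and $z\in\{z^*,\bar z\}$. If $1/(2n)\leqslant\omega_j\leqslant5$ and $|\log y_j|\leqslant CL$ for all $j$, then*

$$\sum_{j\notin K}(a_j+b_j)\log\frac{\theta y_j}{5|z_j|}\leqslant CLN. \tag{23}$$

**Proof.** Let $R_0$ be the $2n\times n$ matrix that maps $x$ to the renamed pair $(x,Mx)$. Its range is $S$, and its rows correspond to the variables $x_j$ and $s_j$. By the Cauchy–Binet formula,

$$\Phi(\ell):=\log\det\big(R_0^\top\operatorname{diag}(e^\ell)R_0\big)$$

is the logarithm of a sum of exponentials of linear functions, and so is convex. Its gradient $\pi^0$ is the diagonal of the projector onto $\operatorname{diag}(e^{\ell/2})S$. Since $S\subset\hat S$ has codimension at most one, $\|\pi-\pi^0\|_1\leqslant1$.

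Let $\iota\in\{0,1\}^{2n}$ mark the rows $s_j$ with $j\in B^*$ and the rows $x_j$ with $j\notin B^*$. Keeping only the corresponding Cauchy–Binet term, we get

$$\Phi(\ell)\geqslant2\log\det M_{B^*B^*}+\iota^\top\ell. \tag{24}$$

Put $\hat x=\psi(z/\theta)$. Let $\ell^*$ equal $-2\log\hat x_j$ on the row $x_j$ and $2\log\hat x_j$ on the row $s_j$. Monotonicity gives

$$\hat X^{-2}+M^\top\hat X^2M\preceq(\hat X^{-1}+\hat XM)^\top(\hat X^{-1}+\hat XM).$$

Taking determinants and using Lemma 4.1 and (22), we obtain

$$\Phi(\ell^*)\leqslant2\log\mathcal D_M(z)+2\sum_j|\log\hat x_j|\leqslant2\log\det M_{B^*B^*}+\iota^\top\ell^*+CLN. \tag{25}$$

Now let $\ell$ be given by (7). Convexity gives $\pi^{0\top}(\ell^*-\ell)\leqslant\Phi(\ell^*)-\Phi(\ell)$. Combining this with (24), (25) and $\|\ell^*-\ell\|_\infty\leqslant CL$, we arrive at

$$(\pi-\iota)^\top(\ell^*-\ell)\leqslant CLN .$$

The rows with index in $K$ contribute at most $CLN$ in modulus. For $j\notin K$, the vector $\iota$ marks $w_j$. With $m_j=\psi(|z_j|/\theta)\leqslant2|z_j|/\theta$, the two rows of index $j$ contribute

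$$2(a_j+b_j)\log\frac{y_j}{m_j}-\beta a_j\log\omega_j\geqslant2(a_j+b_j)\log\frac{\theta y_j}{5|z_j|}.$$

This proves (23). □

**Lemma 4.3.** *Every center whose right-hand side $\gamma q+\tau r$ belongs to the polygon of Step 3 satisfies $\nu\leqslant CL^2N$.*

**Proof.** Put $\Gamma=\gamma\tau\,r^\top x^*$. Applying (6) to the center and to the pair $(\gamma x^*,\ \gamma s^*+\tau r)$ gives

$$\gamma\big(x^\top s^*+x^{*\top}s\big)+\tau r^\top x\leqslant\nu+\Gamma. \tag{26}$$

On the second part of the polygon $\gamma\tau\leqslant2\gamma_0^2$, so (5) and (11) give

$$\Gamma\leqslant1800N. \tag{27}$$

If $N\geqslant n$, the lemma follows from $\nu\leqslant6n$. So let $N<n$, in which case $\theta<1$.

We first treat Step 2. There $y_j^1\geqslant\gamma_1|\bar z_j|\geqslant15|\bar z_j|/\theta$ and $|\log y_j^1|\leqslant CL$. By (22) and (23), $\sum_j(a_j+b_j)\leqslant CLN$ for every $\omega$ that occurs in this step. Each round increases $\sum_j\omega_j$ by at most $2\sum_ja_j$. Hence

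$$\sum_j\alpha_j\leqslant\nu^1:=y^{1\top}w^1\leqslant CL^2N. \tag{28}$$

Now take any center as in the statement. From (26), $r\geqslant(\eta/2)\mathbf 1$ and $\nu\leqslant6n$ we get $\|x\|\leqslant e^{CL}$, and then $\|s\|\leqslant e^{CL}$. As $x_js_j\geqslant1/(2n)$, we have $|\log y_j|\leqslant CL$. So Lemma 4.2 applies.

On the first part of the polygon, take $z=\bar z$ and apply (6) to the center and to $(\gamma/\gamma_1)(y^1,w^1)$. On the second part, take $z=z^*$ and use (26) and (27). In both cases, with $k_j:=\gamma|z_j|/y_j$,

$$\sum_{j\notin K}h_jk_j=\gamma\sum_{j\notin K}|z_j|w_j\leqslant\nu+CL^2N .$$

Since $\gamma\theta\geqslant15$, we have

$$\log\frac{\theta y_j}{5|z_j|}\geqslant\log3-\log k_j\geqslant2-k_j .$$

Therefore (23) and $a_j+b_j\leqslant h_j$ give $2\sum_{j\notin K}(a_j+b_j)\leqslant\nu+CL^2N$. On the other hand,

$$\nu\leqslant\sum_{j\notin K}(a_j+b_j)+2|K|+\sum_j\alpha_j .$$

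By (22) and (28), $\nu\leqslant\nu/2+CL^2N$, as required. □

**Lemma 4.4.** *Starting from $Z^1$, a curve of centers exists along the whole polygon. On each edge its length satisfies $\mathcal L\leqslant C\kappa L\sqrt N$.*

**Proof.** Suppose the curve exists on $[0,\lambda_1]$ for some edge. Let $(x,s)$ and $(x',s')$ be its end pairs, with parameters $(\gamma,\tau)$ and $(\gamma',\tau')$. We claim that

$$x^\top s'+x'^\top s\leqslant CL^2N. \tag{29}$$

On the first part of the polygon the right-hand sides are proportional, with ratio in $[1/2,2]$. So (29) follows from (6), applied after rescaling one pair, and Lemma 4.3.

On the second part, put $\gamma''=2\gamma-\gamma'\in[0,3\gamma']$ and $\tau''=2\tau-\tau'\in[0,3\tau']$. The nonnegative pair $(x'+\gamma''x^*,\ s'+\gamma''s^*+\tau''r)$ has the same right-hand side as $(2x,2s)$. By (26), (27) and Lemma 4.3, the inner product of its two components is at most $CL^2N$. So (6) again gives (29).

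Let $(\Delta y,\Delta w)$ be the difference of the end pairs. Since $p(\lambda)$ is affine, $(\dot y,\dot w)-(\Delta y,\Delta w)/\lambda_1\in S$. Thus

$$(\dot y-\Delta y/\lambda_1)^\top(\dot w-\Delta w/\lambda_1)\geqslant0 .$$

Put $E(\lambda)=-\dot y^\top\dot w$. Integrating the last inequality and using (29), we obtain

$$\lambda_1\int_0^{\lambda_1}E\,d\lambda\leqslant-\Delta y^\top\Delta w\leqslant x^\top s'+x'^\top s\leqslant CL^2N .$$

Lemma 3.4 applies to $U=\dot Z$ with $R=0$ and $\chi=\dot\tau/\tau\in[-1,1]$, because $\dot p-\chi p$ is a multiple of $q$. Hence $E\geqslant0$, and by the Cauchy–Schwarz inequality,

$$\int_0^{\lambda_1}\|\dot Z\|_Z\,d\lambda\leqslant\kappa\int_0^{\lambda_1}\big(\sqrt E+\sqrt\nu\big)\,d\lambda\leqslant C\kappa L\sqrt N .$$

This bound does not depend on $\lambda_1$, and it controls the variation of each component of $\log Z$. The curve therefore has a positive limit at the end of any interval of existence. That limit is a center, so by (21) the curve extends over the whole edge. □

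We can now prove the complexity bound. It is stated for the original, unscaled data.

**Theorem 4.1.** *Let $n\geqslant2$, let $M\neq0$ be a monotone $n\times n$ matrix, and let $\bar q\in R^n$, $\sigma>0$, $D\geqslant1$ and $\delta\in(0,1)$. Let $q\sim\mathcal N(\bar q,\sigma^2I)$ and $L=\log(2+nD/\delta+\|q\|/\sigma)$. With probability at least $1-\delta$ the following holds. If LCP$(M,q)$ has a solution $x^*$ with $\|M\|\|x^*\|\leqslant\sigma D$, then the algorithm, run in exact arithmetic, returns $x^*$ after at most*

$$CL\,(nD/\delta)^{2/7}\ \text{LQP iterations}\qquad\text{and}\qquad CL^6(nD/\delta)^{2/7}\ \text{Newton iterations},$$

*together with $O(\log n)$ weight updates in Step 2. The constant $C$ is absolute.*

**Proof.** Scale the data as in Section 2 and work on the event fixed at the beginning of this section. Step 1 takes $k_0\leqslant CL\sqrt N$ iterations. By Lemmas 3.5 and 4.4, each of the $2J=O(L)$ edges takes at most

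$$1+C\kappa L\sqrt N/\rho\leqslant CL^5\sqrt N$$

Newton iterations. Since $\sqrt N=(nD/\delta)^{2/7}$, the counts follow.

At the last vertex, $\gamma=\gamma_1$ and $\gamma\tau=\gamma_0^2$. Thus the exact center satisfies $\nu+\Gamma\leqslant900(n+N)$. By (12), (26) and the choice of $\gamma_1$, each of the variables $s_j$ with $j\in B^*$ and $x_j$ with $j\notin B^*$ is at most

$$\frac{16n}{\delta}\cdot\frac{900(n+N)}{\gamma_1}\leqslant\frac1{4\sqrt n}.$$

Since $x_js_j\geqslant1/(2n)$, the complementary variable is at least $2/\sqrt n$. By Lemma 3.5, the computed point agrees with the center within a factor $2$ in each component. Hence $B'=B^*$. The matrix $M_{B^*B^*}$ is nonsingular by Lemma 3.2, so Step 4 returns $x^*$. □

## 5. Application to linear programming

Consider the pair of linear programs

$$\max\{c^\top u\mid Au\leqslant b,\ u\geqslant0\},\qquad\min\{b^\top v\mid A^\top v\geqslant c,\ v\geqslant0\},$$

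where $A\neq0$ is an $m\times d$ matrix and $n=m+d$. Their optimality conditions are (1) with

$$x=\begin{pmatrix}u\\v\end{pmatrix},\qquad M=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix},\qquad q=\begin{pmatrix}-c\\b\end{pmatrix}.$$

Here $M$ is monotone and $\|M\|=\|A\|$. Theorem 4.1 therefore gives the following.

**Corollary 5.1.** *Let $A\neq0$ be arbitrary, let $D\geqslant1$, and let $b$ and $c$ have independent Gaussian entries with arbitrary means and variance $\sigma^2$. With probability at least $1-\delta$, any optimal pair with $\|A\|\|(u^*,v^*)\|\leqslant\sigma D$ is computed exactly in $O(L^6(nD/\delta)^{2/7})$ iterations.*

The size condition holds automatically for some natural families.

**Example 5.1.** Let $A$ be any $0$–$1$ matrix with no zero column and at most $k$ ones in each row and column. The primal problem is weighted fractional matching with capacities in a hypergraph of bounded degree and edge size. Let the means of $b$ and $c$ lie in $[1,2]$, and take $\sigma=1/(4\sqrt{\log n})$.

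With probability at least $1-2/n$, all entries of $b$ and $c$ lie in $[1/2,5/2]$. Both programs are then solvable, and feasibility gives $u_j^*\leqslant5/2$. Also $v_i^*\leqslant5/2$, since a larger component could be lowered without losing dual feasibility. As $\|A\|\leqslant k$, we may take $D=10k\sqrt{n\log n}$.

For fixed $k$ and $\delta$, the exact optimum is thus found in $n^{3/7}(\log n)^{O(1)}$ iterations with probability at least $1-\delta-2/n$, whatever the hypergraph. When $A$ has rank of order $n$, the bounds of [8,9] are of order $\sqrt n$, up to logarithms.

**Remark 5.1.** Both parts of the method enter the exponent. The prediction costs about $1/t$ iterations. It leaves an effective number $N$ of undecided indices, determined by $N=n\theta/\delta$ and $tD^2=\theta^2N$. The correction costs about $\sqrt N$ iterations. Balancing the two costs gives $\sqrt N=(nD/\delta)^{2/7}$.

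## 6. Conclusion

For every monotone matrix, a sufficiently large Gaussian perturbation of the right-hand side allows the linear complementarity problem to be solved exactly in fewer than $\sqrt n$ iterations, provided a solution of the stated size exists. At constant relative noise the exponent is $3/7$. The LQP prediction–correction iteration identifies most of the support, and the randomness of $q$ keeps the weight of the remaining barrier small.

We do not know whether the exponent $2/7$ in Theorem 4.1 is optimal. Extensions to nonlinear monotone mappings and to uniformly distributed right-hand sides, as in the experiments of [17], remain open.

## References

[1] I. Anagnostides, T. Sandholm, Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis, arXiv:2410.21636, 2024.

[2] K.M. Anstreicher, J. Ji, F.A. Potra, Y. Ye, Probabilistic analysis of an infeasible-interior-point algorithm for linear programming, Math. Oper. Res. 24 (1999) 176–192.

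[3] A. Auslender, M. Teboulle, S. Ben-Tiba, A logarithmic–quadratic proximal method for variational inequalities, Comput. Optim. Appl. 12 (1999) 31–40.

[4] J. van den Brand, Y.T. Lee, A. Sidford, Z. Song, Solving tall dense linear programs in nearly linear time, in: Proc. 52nd ACM Symposium on Theory of Computing, 2020.

[5] B. Chen, P.T. Harker, A non-interior-point continuation method for linear complementarity problems, SIAM J. Matrix Anal. Appl. 14 (1993) 1168–1190.

[6] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

[7] J. Dunagan, D.A. Spielman, S.-H. Teng, Smoothed analysis of condition numbers and complexity implications for linear programming, Math. Program. 126 (2011) 315–350.

[8] M. Kojima, S. Mizuno, A. Yoshise, A polynomial-time algorithm for a class of linear complementarity problems, Math. Program. 44 (1989) 1–26.

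[9] Y.T. Lee, A. Sidford, Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves, arXiv:1910.08033, 2019.

[10] H. Ma, L.A. Végh, A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[11] A. Mądry, Navigating central path with electrical flows: From flows to matchings, and back, in: Proc. 54th IEEE Symposium on Foundations of Computer Science, 2013.

[12] S. Mizuno, M.J. Todd, Y. Ye, On adaptive-step primal-dual interior-point algorithms for linear programming, Math. Oper. Res. 18 (1993) 964–981.

[13] S. Smale, On the average number of steps of the simplex method of linear programming, Math. Program. 27 (1983) 241–262.

[14] D.A. Spielman, S.-H. Teng, Smoothed analysis of termination of linear programming algorithms, Math. Program. 97 (2003) 375–404.

[15] P.M. Vaidya, A new algorithm for minimizing convex functions over convex sets, Math. Program. 73 (1996) 291–341.

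[16] A. Vladu, Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices, in: Proc. 57th ACM Symposium on Theory of Computing, 2025.

[17] Y. Xu, B.S. He, X.M. Yuan, A hybrid inexact Logarithmic–Quadratic Proximal method for nonlinear complementarity problems, J. Math. Anal. Appl. 322 (2006) 276–287.
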